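# The Number of Ground States of the Vertex Cover Problem and the Origin of Its Long Range Frustration

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many macroscopic ground states does the minimum vertex cover problem have, and does its long range frustration lie inside these states or between them? We answer both questions for random graphs with $N$ vertices and large mean degree $c$, a state being a cluster of minimum covers in Hamming distance. For every sufficiently large fixed $c$, the number $K$ of states is bounded in probability as $N\to\infty$, and the frustration order parameter $R$ vanishes inside every state. When $N\to\infty$ and then $c\to\infty$, we prove that $\mathbb P(K=k)\sim1/(k\ln c)$ for $k\le c^{1-\delta}$ ($\delta>0$ fixed), and we find an exponential cutoff at $k\approx e^2c/(2\ln c)$. In the same limit, $R$ tends to $1$ for the set of all minimum covers, and the fraction of unfrozen vertices is $c^{-u}$ with $u$ asymptotically uniform on $[0,1]$.

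PACS numbers: 75.10.Nr, 89.75.-k, 02.10.Ox

---

The optimal configurations of a finite connectivity spin glass are expected to form well separated groups, called macroscopic states. In a given state some spins are frozen and the others fluctuate. The zero temperature cavity method [1] treats distant unfrozen spins of one state as unconstrained by each other. It describes the number of states through an exponential growth rate. This rate is set to zero at the ground-state energy, which leaves open whether there is one ground state, a few, or a number diverging with the system size.

For the vertex cover problem, Zhou [2] proposed that fixing one unfrozen spin can freeze a positive fraction of all spins. The probability $R$ of this event is his long range frustration order parameter. His theory gives $R>0$ inside a single state for every mean degree $c>e$, with $R$ decreasing at large $c$. It leaves the competition among states untreated. The theory has since been revised and extended [3], and population dynamics has suggested that $R$ remains positive after one step of replica symmetry breaking [4]. On small graphs with $c>e$, the number of states was seen to grow slowly with the size [5].

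Rigorous work has determined the ground-state energy for random graphs as $c\to\infty$ [6], and for random regular graphs of degree at least $20$ [7,8]. It has also shown that large independent sets are clustered [9,10]. In random regular NAE-SAT with long clauses, boundedly many clusters carry most solutions in the condensed phase [11]. Closest to the present work, Chen and Guo [12] proved, for mean degree $N^{\gamma}$ with $0<\gamma<1/3$, that the maximum independent sets form at most polynomially many clusters, each with a large frozen core. The *distribution* of the ground-state degeneracy has been studied for the random energy model with discrete energies [13]. We know of no diluted model for which it has been determined.

Here we determine it for the vertex cover problem at large $c$, and use it to locate the frustration. The idea is to delete a random vertex. Usually this can only destroy states. Occasionally the vertex is uncovered in all of them, and then many excited states become ground states at once. Since the deletion hardly changes the graph ensemble, the two effects must balance. The balance fixes the law of the number of states, with no assumption about replica symmetry breaking.

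We begin with the model. In the random graph $G=G(N,c)$ each edge is present independently with probability $p=c/(N-1)$. We put $\sigma_i=-1$ if vertex $i$ is covered and $\sigma_i=+1$ otherwise. A minimum vertex cover is identified with its set $I$ of uncovered vertices. This is a maximum independent set, and its size is denoted by $\alpha(G)$.

Link two minimum covers if they differ in at most $N/c$ spins. The connected classes are the *states*, and $K$ is their number.

For a family $C$ of minimum covers, let
$$J(C)=\bigcap_{I\in C}I,\qquad U(C)=\bigcup_{I\in C}I,\qquad F(C)=U(C)\setminus J(C).$$
The vertices of $J(C)$ are *positively frozen* and those of $F(C)$ are *unfrozen*. Following [2], let $R_\theta(C)$ be the fraction of $i\in F(C)$ for which imposing $\sigma_i=-1$ freezes at least $\theta N$ other vertices of $F(C)$. For the family of *all* minimum covers we write $q_+=|J|/N$, $q_0=|F|/N$ and $R_\theta$.

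The limit $N\to\infty$ is always taken first. A term $o_N(1)$ vanishes in this limit at fixed $c$, and "w.h.p." means with probability $1-o_N(1)$. A term is $o(1)$ if the $\limsup_N$ of its absolute value vanishes as $c\to\infty$. We use the constants
$$L=\ln c,\quad a=\frac2c\,(L-\ln L+1-\ln2),\quad \beta=e^{-ac}=\Big(\frac{2L}{ec}\Big)^2,\quad \kappa=\frac a\beta\sim\frac{e^2c}{2\ln c}. \tag{1}$$
Apart from textbook facts, the only result we import is Frieze's theorem [6]: for every $\eta>0$ and all sufficiently large $c$, w.h.p. $|\alpha(G)-aN|\le\eta N/c$.

The first result concerns a single state. It is proved in the appendix.

**Theorem 1.** *There is $c_0$ such that the following hold for every fixed $c\ge c_0$.*

*(i) $\lim_{k\to\infty}\limsup_N\mathbb P(K>k)=0$.*

*(ii) For every $\theta>0$, w.h.p. every state $C$ has the following properties. All components of $G[F(C)]$ have fewer than $\theta N$ vertices. The members of $C$ are obtained by adding to $J(C)$ an arbitrary maximum independent set of each component. In particular $R_\theta(C)=0$.*

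The isolated edges of $G$ supply a positive density of unfrozen vertices in every state. So for fixed $n$, w.h.p. $n$ random unfrozen vertices of a state lie in different components and realize all $2^n$ spin combinations. The cavity assumption questioned in [2] is therefore true at large $c$. Part (ii) also shows that replacing $N/c$ by $\theta N$, for any fixed $0<\theta<1/c$, gives the same states w.h.p.

Our main result is the law of $K$.

**Theorem 2.** *Fix $0<\delta<1$ and $x>0$, and let $N\to\infty$ and then $c\to\infty$. Then*
$$\mathbb P(K=k)=\frac{1+o(1)}{k\ln c}\qquad\text{uniformly for }1\le k\le c^{1-\delta}, \tag{2}$$
$$\mathbb P(K>x\kappa)=\frac{1+o(1)}{\ln c}\int_x^\infty\frac{e^{-z}}z\,dz, \tag{3}$$
$$\mathbb E\,q_+=\frac{2+o(1)}c. \tag{4}$$

The proof uses the following geometric facts, which are also derived in the appendix.

**Lemma 1.** *Fix $0<\delta<1$. There is $\varepsilon=\varepsilon(c)\to0$ such that, for large $c$, w.h.p. $G$ and all the graphs $G-v$ have these properties.*

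* *(P1) $|\alpha-aN|\le\varepsilon N/c$.*
* *(P2) Two members of one state differ in fewer than $2\varepsilon N/c$ spins. Members $I,I'$ of different states have $|I\cap I'|<\varepsilon N/c$.*
* *(P3) If $I$ belongs to the state $C$, then $|I\setminus J(C)|$ and $|U(C)\setminus I|$ are less than $\varepsilon N/c$.*
* *(P4) If $I_1,\dots,I_k$ belong to different states and $k\le2c^{1-\delta}$, then $\sum|I_i|-|\bigcup I_i|\le k\varepsilon N/c$.*

Graphs violating these properties contribute $o_N(1)$ to the expectation of any bounded quantity. We discard them below.

*Proof of Theorem 2.* Let $v$ be a uniformly random vertex, let $H=G-v$, and let $K'$ be the number of states of $H$. If $v$ is put back as an isolated vertex, the number of states is still $K'$. The law of the resulting graph has density $Y/\mathbb EY$ with respect to that of $G$, where $Y$ counts isolated vertices. Since $Y/\mathbb EY\to1$ in mean, the laws of $K$ and $K'$ differ by $o_N(1)$ in total variation.

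Let $M$ be the number of states $C$ of $G$ with $v\in J(C)$. Let $D$ be the event $M=K$, and put $q=\mathbb P(D)=\mathbb Eq_+$. If $D$ fails, the maximum independent sets of $H$ are those of $G$ that omit $v$. By (P2) no state splits, so $K'=K-M$. Hence every bounded function $\psi$ with $\psi(0)=0$ satisfies the balance equation
$$\mathbb E\big[\psi(K)-\psi(K-M)\big]=\mathbb E\big[\psi(K');D\big]+o_N(1). \tag{5}$$

We evaluate the left side by conditioning on $G$. Lemma 1 gives
$$\mathbb E[M\mid G]=K\big(a+O(\varepsilon/c)\big),\qquad \mathbb E[M(M-1)\mid G]\le K^2\varepsilon/c, \tag{6}$$
$$\mathbb E[(M-1)_+\mid G]\le K\varepsilon/c\qquad\text{if }K\le2c^{1-\delta}. \tag{7}$$

We evaluate the right side by conditioning on $H$. The event $D$ occurs exactly when some maximum independent set of $H$ contains no neighbor of $v$. Let $\varphi=\mathbb P(D\mid H)$. Then
$$(1-o(1))\beta j-\beta^2j^2\ \le\ \varphi\ \le\ (1+o(1))\beta K'\qquad\text{for all }j\le K'. \tag{8}$$
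The upper bound is a union bound over the sets $J(C)$ of $H$. The lower bound is Bonferroni's inequality for members of $j$ different states, any two of which have a union of size at least $(2a-3\varepsilon/c)N$. We now make three choices of $\psi$.

**(i)** Let $n=\lceil\kappa\rceil$ and $\psi(k)=\sum_{j\le\min(k,n)}1/j$, so that $\psi\le L$. When $K\le n$ we have $\psi(K)-\psi(K-M)\ge M/K$. Thus (5) and (6) give
$$(1-o(1))\,a\,\mathbb P(K\le n)\le qL+o_N(1).$$
When $K'>n$, (8) with $j=n$ gives $\varphi\ge(1-o(1))a$. Therefore $(1-o(1))\,a\,\mathbb P(K>n)\le q+o_N(1)$. Adding the two bounds,
$$q\ge(1-o(1))\,a/L=(2-o(1))/c. \tag{9}$$
In particular, errors of size $o(1/c)$ are $o(q)$.

**(ii)** Let $\psi$ be the indicator of $[k,\infty)$, where $1\le k\le2c^{1-\delta}$. By (8), $\mathbb P(D,\,K'<k)\le2\beta k+o_N(1)=o(q)$. So (5) becomes
$$\sum_{j\ge k}\mathbb P(K=j,\ M-1\ge j-k)=(1+o(1))\,q. \tag{10}$$
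By (6) and (7), the term $j=k$ is $(1+o(1))\,ak\,\mathbb P(K=k)$. It follows that $\mathbb P(K=k)\le2q/(ak)$ for all $k\le2c^{1-\delta}$.

Now let $k\le c^{1-\delta}$. By this bound, (7) and Markov's inequality, the terms $k<j\le2k$ of (10) add up to at most
$$\sum_{j=k+1}^{2k}\frac{2q}{aj}\cdot\frac{j\varepsilon}{c\,(j-k)}\le\frac{2q\varepsilon L}{ac}=o(q).$$
In the terms $j>2k$ we have $M(M-1)\ge K^2/4$, so by (6) they add up to at most $4\varepsilon/c=o(q)$. Hence
$$\mathbb P(K=k)=(1+o(1))\,\frac q{ak}\qquad\text{uniformly for }k\le c^{1-\delta}.$$
Summing over $k$ gives $(1-\delta)Lq/a\le1+o(1)$. Since $\delta$ is arbitrary, (9) is an asymptotic equality. This proves (2) and (4).

**(iii)** Put $X=K/\kappa$ and $X'=K'/\kappa$. Fix $\lambda>0$, let $g(z)=1-e^{-\lambda z}$, and take $\psi(k)=g(k/\kappa)$. There is a constant $A_\lambda$ such that, for $0\le m\le z$,
$$|g(z)-g(z-m)-mg'(z)|\le A_\lambda\,m^2/\max(1,z^2).$$
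This is Taylor's theorem if $z\le1$ or $m\le z/2$. In the remaining case the left side is at most $2$.

Take $z=X$ and $m=M/\kappa$. By (6) the mean error is $O(\beta+\varepsilon/c)=o(q)$, so (5) reads
$$a\,\mathbb E[Xg'(X)]=\mathbb E[g(X');D]+o(q). \tag{11}$$
On the other hand, (8) gives $|\varphi-aX'|\le o(1)\,aX'+a^2X'^2$. As $z^2g'(z)$ is bounded and $a^2=o(q)$,
$$\mathbb E[g'(X');D]=(1+o(1))\,a\,\mathbb E[X'g'(X')]+o(q). \tag{12}$$
The laws of $X$ and $X'$ agree up to $o_N(1)$. Thus (11) and (12) yield $\mathbb E[g'(X')-g(X')\mid D]=o(1)$, that is,
$$\mathbb E[e^{-\lambda X'}\mid D]=\frac1{1+\lambda}+o(1).$$
By the continuity theorem for Laplace transforms, the law of $X'$ given $D$ tends to the exponential law of mean one.

To remove the conditioning, write
$$\mathbb P(X'>x)=\frac qa\;\mathbb E\Big[\frac a\varphi\,\mathbf 1\{X'>x\}\ \Big|\ D\Big]+o_N(1).$$
On $\{X'>x\}$, (8) with $j=\lceil x\kappa\rceil$ gives $a/\varphi\le2/x$. Also $a/\varphi=(1+o(1))/X'$ uniformly for bounded $X'$. Since $q/a=(1+o(1))/L$, Eq. (3) follows. ∎

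By Eq. (2), the ground state is unique with probability about $1/\ln c$. Summing (2) and letting $\delta\to0$ gives
$$\mathbb P(K\le c^{\,u})=u+o(1)\qquad(0\le u\le1). \tag{13}$$
So $K$ has no typical order of magnitude. In the same way, its first decimal digit equals $d$ with probability $\log_{10}(1+1/d)+o(1)$, which is Benford's law.

Equations (2) and (3) agree with the logarithmic series law $(1-e^{-y})^k/(ky)$ at $e^y=\kappa$. Up to periodic corrections, this law governs the number of ties for the maximum among many independent geometric variables [14]. The graph thus reproduces the statistics of independent discrete energy levels, although no independence between states was assumed.

We turn to the set of all minimum covers, in which the states compete.

**Theorem 3.** *Let $N\to\infty$ and then $c\to\infty$.*

*(i) The order parameter $R_{a/2}$ tends to $1$ in probability.*

*(ii) The law of $-\ln q_0/\ln c$ tends to the uniform law on $[0,1]$.*

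*(iii) Fix $\tau>0$ and choose $n=\lfloor\tau c\rfloor$ vertices independently and uniformly. With probability $1-o(1)$ each of them belongs to some minimum cover. However,*
$$\mathbb P(\text{one minimum cover contains all of them})=\max(1-2\tau,\,0)+o(1). \tag{14}$$

*Proof.* Choose one member $I_C$ of each state. Suppose first that $2\le K\le c^{1-\delta}$, which has probability $1-\delta+o(1)$. Define the disjoint groups
$$Q(C)=J(C)\setminus\bigcup_{C'\ne C}U(C').$$
A vertex of $Q(C)$ is uncovered throughout $C$ and covered throughout every other state, so it is unfrozen.

By (P1) and (P4), at least $K(a-3\varepsilon/c)N$ vertices lie in exactly one $I_C$. With (P3) this gives
$$K(a-5\varepsilon/c)N\le\sum_C|Q(C)|\le q_0N\le\sum_C|U(C)|\le K(a+2\varepsilon/c)N. \tag{15}$$
Thus $q_0=(1+o(1))aK$. Part (ii) follows from (13) on letting $\delta\to0$.

Each group has at most $(a+\varepsilon/c)N$ vertices. By (15), all but a fraction $o(1)$ of the unfrozen vertices therefore lie in groups of size $(1+o(1))aN$. Covering one vertex of $Q(C)$ eliminates the state $C$ and freezes all of $Q(C)$. This proves (i).

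For (iii), (P2) gives $q_+\le\varepsilon/c$ when $K\ge2$. So the probability that some chosen vertex is positively frozen is at most $\mathbb P(K=1)+\tau\varepsilon+o_N(1)=o(1)$.

Given $G$, the event in (14) has probability at most $K(1-a+2\varepsilon/c)^n=Kc^{-2\tau+o(1)}$. Conversely, the sample misses a given $I_C$ with probability $w=(1-\alpha/N)^n=c^{-2\tau+o(1)}$. It misses two given ones with probability at most $(1-2\alpha/N+\varepsilon/c)^n\le(1+o(1))w^2$. By Chebyshev's inequality the event has probability $1-o(1)$ when $Kw\to\infty$. Now (14) follows from (13). ∎

This proof also shows where the central rule of [2] applies. When $K=2$, almost all unfrozen vertices lie in two groups of almost equal size. Vertices from these groups can be covered together exactly when they all lie in the same group. For $l$ random unfrozen vertices this has probability $2^{1-l}+o(1)$, which is the factor in Eq. (2) of [2]. Such samples occur with probability about $1/(2\ln c)$.

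It was also conjectured in [2] that a vertex positively frozen in one state is positively frozen in all of them, a point questioned in [15]. At large $c$, (P1)–(P3) show that two states share only a vanishing fraction of their positively frozen vertices.

In summary, at large mean degree the long range frustration of the vertex cover problem comes entirely from ties between boundedly many states. Inside a state $R=0$. Over all minimum covers $R\to1$ as $c\to\infty$, and the number of tied states follows the law (2)–(3). Neither value of $R$ is the positive, decreasing function predicted in [2].

We have not estimated $c_0$, and our results say nothing about moderate degrees such as $c=10$, where frustration inside states was reported [4]. It also remains open whether, at a fixed large $c$, the law of $K$ converges exactly to a logarithmic series law. The balance equation (5) uses little beyond integer energies and well separated states, so it may be useful for other diluted optimization problems.

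## Appendix: Proofs of Lemma 1 and Theorem 1

Several tools used here have precedents. The overlap gap (G2) is of the kind found in [9,10], and it appears at this precision, for polynomial degrees, in [12]. The pruning argument follows [7,12]. Bounding the number of clusters by adjoining vertices is done for ground states in [12]; we need a sharper version that includes excited levels. The exchange inequality behind (P3) is Hajnal's [16], and the final martingale is a form of Sellke's threshold construction [17].

*Counting estimates.* By Frieze's theorem there is $\eta=\eta(c)\to0$ with $|\alpha(G)-aN|\le\eta N/(2c)$ w.h.p. Call an independent set *large* if its size is at least $(a-\eta/c)N$. W.h.p. this includes all independent sets whose size is within a fixed constant of $\alpha(G)$. Write $\partial B$ for the set of neighbors of $B$, and let $t=\lfloor L/100\rfloor$.

Fix $0<\delta<1$ and $0<\varepsilon\le1/10$. We claim that for large $c$ the following hold w.h.p.

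* **(G0)** Every large set has size at most $(a+\eta/c)N$.
* **(G1)** Let $I$ be large and $B\cap I=\emptyset$. If $\varepsilon N/c\le|B|\le aN/10$, then $|\partial B\cap I|>2|B|$. If $|B|=\lfloor N/c\rfloor$, then $|\partial B\cap I|>t|B|$.
* **(G2)** Two large sets are either *near*, meaning $|I\setminus I'|,|I'\setminus I|<\varepsilon N/c$, or *far*, meaning $|I\cap I'|<\varepsilon N/c$.
* **(G3)** Any $k\le2c^{1-\delta}$ pairwise far large sets satisfy $\sum|I_i|-|\bigcup I_i|\le k\varepsilon N/c$.
* **(G4)** Every set of $m\le N/c$ vertices spans at most $tm/2$ edges.

Property (G0) holds by the choice of $\eta$. For (G1)–(G3) we bound the *rate* $N^{-1}\ln\mathbb E(\text{number of violations})$, up to $o_N(1)$, for each choice of set sizes allowed by (G0). There are polynomially many choices, so a uniformly negative rate suffices. Independent sets of size $xN$ have rate at most $f(x)=x\ln(e/x)-cx^2/2$. By (1), $f(x)=o(L/c)$ when $|x-a|\le\eta/c$.

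For (G1), let $|B|=xN$ and let $h\in\{2,t\}$ be the required factor. A violation provides a set $T\subset I$ of size $hxN\le aN/5$ with no edge between $B$ and $I\setminus T$. The rate is at most
$$o(L/c)+x\Big[\ln\frac ex+h\ln\frac{3a}{hx}-c\Big(a-\frac\eta c-hx\Big)\Big].$$
In the bracket, the first term is at most $(1+o(1))L$, the second is at most $0.07L$, and the subtracted term is at least $(1.6-o(1))L$. Since $x\ge\varepsilon/c$, the rate is negative.

Next fix a set $W$ of size at most $wN$. Count the sets of size $xN$ that meet $W$ in $bN$ vertices and span no edges except possibly inside $W$. By concavity of $x\ln(e/x)$, their rate is at most
$$b\ln\frac{ew}b+(x-b)\ln\frac e{x-b}-\frac c2(x^2-b^2)\ \le\ f(x)+b\Big[\ln\frac{ewx}b+\frac{cb}2\Big]. \tag{A1}$$
This count is independent of the edges inside $W$.

For (G2), take $W=I$ and $\varepsilon/c\le b\le0.95a$. The bracket in (A1) is at most $-(0.05-o(1))L$, which excludes these overlaps. If $|I\cap I'|>0.95aN$, let $B=I'\setminus I$. Then $|B|\le aN/10$ and
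$$|\partial B\cap I|\le|I\setminus I'|\le|B|+2\eta N/c.$$
Once $2\eta\le\varepsilon$, (G1) forces $|B|<\varepsilon N/c$. The same holds for $I\setminus I'$.

For (G3), write $\Delta=\sum|I_i|-|\bigcup I_i|$ and take a minimal violating family. It has $k\ge3$ members. Removing a set from a family lowers $\Delta$ by the number of its vertices that lie in other members. These numbers sum to at most $2\Delta$, so in a family of $j$ sets one of them is at most $2\Delta/j$.

Minimality now gives $(1-2/k)\Delta\le k\varepsilon N/c$. Hence every subfamily of $j\le k$ sets has $\Delta\le3j\varepsilon N/c$. Choosing the sets from last to first, we can order them so that
$$b_i:=|I_i\cap(I_1\cup\dots\cup I_{i-1})|/N\le6\varepsilon/c,\qquad d:=\sum_i b_i>k\varepsilon/c.$$
Apply (A1) successively, with $w=2ka$ and $x\le2a$, and use Jensen's inequality. The total rate is at most
$$k\,o(L/c)+d\Big[\ln\frac{4ek^2a^2}d+3\varepsilon\Big]\le k\,o(L/c)-(\delta-o(1))\,dL<0.$$

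For (G4), put $y=mc/N\le1$. For large $c$ the expected number of violating $m$-sets is at most $[(ec/y)(3y/t)^{t/2}]^m\le(y/2)^m$. The sum over $m$ is $o_N(1)$. This proves the claim.

Properties (G0)–(G4) pass to induced subgraphs, with $N$ unchanged. By (G2), nearness is an equivalence relation on large sets. Call its classes *clusters*, and call the largest size of a member the *height* of the cluster. The states consist of the maximum independent sets in the clusters of height $\alpha$.

*Proof of Lemma 1.* Since $\varepsilon$ was arbitrary, we may let it tend to zero slowly with $c$. Properties (P1), (P2) and (P4) are then immediate.

For (P3), list the members of $C$ as $I=I_1,I_2,\dots$, and let $J_n$ and $U_n$ be the intersection and union of the first $n$. No edge joins $J_n$ to $U_n$. So $J_n\cup(I_{n+1}\cap U_n)$ is independent and has at most $|I_{n+1}|$ vertices. This says that $|J_n\setminus I_{n+1}|\le|I_{n+1}\setminus U_n|$. Summing gives $|I\setminus J_n|\le|U_n\setminus I|$.

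The set $B_n=U_n\setminus I$ has $\partial B_n\cap I\subset I\setminus J_n$. By (G1) its size never lies in $[\varepsilon N/c,\,2\varepsilon N/c]$. It starts empty and grows by less than $\varepsilon N/c$ at each step, so its size stays below $\varepsilon N/c$. ∎

*Proof of Theorem 1(i).* Let $Z_j$ be the number of clusters of $G$ of height at least $\alpha(G)-j$. Since $K\le Z_j$, it suffices to show that for $c\ge c_0$ and every fixed integer $r\ge1$,
$$\limsup_N\ \mathbb P(Z_{4r}\ge c^{6r})\le c^{-r/10}. \tag{A2}$$

Enlarge $G$ to a random graph $G^+$ with the same $p$ by adding $5r$ groups of $\ell=\lceil c^{4/5}\rceil$ vertices. Condition on a graph $G$ that satisfies the estimates above and has $Z_{4r}\ge c^{6r}$. Choose $z=\lceil c^{6r}\rceil$ pairwise far independent sets $I_1,\dots,I_z$, each of size exactly $\alpha(G)-4r$.

Let $Y_i$ count the ways to select one vertex from each group so that no selected vertex has a neighbor in $I_i$. Put $\mu=\ell(1-p)^{\alpha(G)-4r}$. By (1), $c^{-6/5}\le\mu\le1$. The groups are independent, so
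$$\mathbb EY_i=\mu^{5r},\qquad \mathbb EY_i^2\le(2\mu)^{5r},\qquad \mathbb EY_iY_j\le(2\mu^2)^{5r}\quad(i\ne j).$$
The last bound uses $|I_i\cap I_j|<\varepsilon N/c$. Since $z\mu^{5r}\ge1$, the second moment inequality gives $\sum Y_i>0$ with probability at least $2^{-5r-1}\ge64^{-r}$.

The new vertices span no edge w.h.p. In that case $\sum Y_i>0$ implies $\alpha(G^+)\ge\alpha(G)+r$, so every maximum independent set of $G^+$ contains at least $r$ new vertices.

Without the conditioning, a uniformly chosen maximum independent set of $G^+$ is, given its size, a uniform subset of the vertices. Its size is at most $2aN$ w.h.p. So it contains at least $r$ new vertices with probability at most $\binom{5r\ell}r(2a)^r+o_N(1)$. The left side of (A2) is therefore at most $(640\,e\,\ell a)^r$, which is at most $c^{-r/10}$ for large $c$. ∎

*Proof of Theorem 1(ii).* No edge joins $J(C)$ to $F(C)$. Also, any maximum independent set containing $J(C)$ belongs to $C$, by (P2) and (P3). Hence the members of $C$ are exactly the unions of $J(C)$ with a maximum independent set of $G[F(C)]$. It remains to bound the components, which we do by counting long paths in $U(C)$.

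Given a large set $I$, *prune* it as follows. Start with $B=\emptyset$. While some vertex outside $I\cup B$ has at most $t$ neighbors in $I\setminus\partial B$, add it to $B$. At all times $|\partial B\cap I|\le t|B|$. By (G1) the process ends with $|B|<\lfloor N/c\rfloor$.

We claim that, whatever the order of the steps,
$$I'\setminus I\subset B\qquad\text{for every maximum independent set }I'\text{ near }I. \tag{A3}$$
Let $A=I'\setminus(I\cup B)$ and $T=\partial A\cap(I\setminus\partial B)$. The set $T$ is disjoint from $I'$, and $(I'\setminus A)\cup T$ is independent. So $|T|\le|A|<\varepsilon N/c$. Each vertex of $A$ has more than $t$ neighbors in $T$. Thus $A\cup T$ violates (G4) unless $A=\emptyset$, which proves (A3).

Fix $r$ and put $s=8r$. Let $\mathcal E$ be the event that Frieze's estimate and (G0)–(G4) hold and that $Z_{4r}<c^{6r}$. Fix a sequence $P$ of $s$ distinct vertices, and let $H=G-P$. Order the clusters of $H$ by decreasing height, and choose one member from each of the first $\lfloor c^{6r}\rfloor$ (or from all, if there are fewer). With a fixed rule for these choices, the resulting list $\mathcal L$ depends only on $H$.

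Suppose that $\mathcal E$ holds and that $P$ is a path inside $U(C)$ for some state $C$ of $G$. A member of $C$ has at most $4r$ vertices on $P$. Its restriction to $H$ therefore lies in a cluster of height at least $\alpha(G)-4r$. Distinct clusters of $H$ lie in distinct clusters of $G$, so $H$ has fewer than $c^{6r}$ clusters of such height. Hence some $I\in\mathcal L$ is near all members of $C$. Since $I\cap P=\emptyset$, (A3) shows that pruning $I$ in $G$ absorbs all of $P$ into $B$.

Condition on $H$ and on the edges inside $P$, and fix $I\in\mathcal L$. We show that the pruning absorbs $P$, before $|B|$ reaches $\lfloor N/c\rfloor$, with probability at most $\rho^s$, where $\rho=c^{-1.9}$.

Run the pruning by testing vertices in cyclic order, and stop if $|B|$ reaches $\lfloor N/c\rfloor$. A test of $v\in P$ reveals only whether $v$ has at most $t$ neighbors in the current set $W=I\setminus\partial B$. If it has, $v$ is absorbed and its neighbors in $I$ are revealed. The set $W$ decreases, and $p|W|\ge p(|I|-tN/c)\ge1.98L$. By the Chernoff bound,
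$$\pi(W):=\mathbb P\big(\mathrm{Bin}(|W|,p)\le t\big)\le e^{-1.98L}(1.98\,eL/t)^t\le\rho.$$

Given the history, the neighborhoods in $I$ of the unabsorbed vertices of $P$ are independent. Each is conditioned only on failing its latest test, since that failure implies the earlier ones. Let $\pi_v$ be the value of $\pi(W)$ at that test, with $\pi_v=0$ before the first test. The next test absorbs $v$ with probability $(\pi(W)-\pi_v)/(1-\pi_v)$. It follows that
$$\prod_{v\in P\setminus B}\frac{\rho-\pi_v}{1-\pi_v}$$
is a nonnegative martingale. It starts at $\rho^s$ and equals $1$ once $P\subset B$, which gives the stated bound.

Consequently the expected number of $s$-vertex paths that lie in some $U(C)$, counted on $\mathcal E$, is for large $N$ at most
$$N^sp^{s-1}\,c^{6r}\rho^s\le N\,c^{8r+6r-15.2r}\le Nc^{-r}. \tag{A4}$$

W.h.p. all degrees of $G$ are at most $\ln N$, so all balls of radius $s$ have fewer than $\theta N$ vertices. If a component of some $G[F(C)]$ has at least $\theta N$ vertices, then each of its vertices starts such a path. By (A2), (A4) and Markov's inequality, the probability of this is at most $c^{-r/10}+c^{-r}/\theta+o_N(1)$. Since $r$ is arbitrary, it tends to zero. ∎

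---

[1] M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003).

[2] H. Zhou, Phys. Rev. Lett. **94**, 217203 (2005); with erratum in arXiv:cond-mat/0411077.

[3] Y.-T. Li, C.-Y. Zhao and J.-H. Zhao, arXiv:2511.00559.

[4] J. Zhou, H. Ma and H. Zhou, arXiv:0706.0259.

[5] W. Barthel and A. K. Hartmann, arXiv:cond-mat/0403193.

[6] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[7] J. Ding, A. Sly and N. Sun, arXiv:1310.4787.

[8] E. Csóka and V. Harangi, arXiv:2612.51040.

[9] A. Coja-Oghlan and C. Efthymiou, arXiv:1007.1378.

[10] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[11] D. Nam, A. Sly and Y. Sohn, *One-step replica symmetry breaking of random regular NAE-SAT I, II*, arXiv:2011.14270 and arXiv:2112.00152.

[12] Y. Chen and X. Guo, arXiv:2612.44343, Sec. 4.

[13] M. Sasaki and O. C. Martin, arXiv:cond-mat/0204413; B. Derrida and P. Mottishaw, arXiv:2202.12584.

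[14] J. J. A. M. Brands, F. W. Steutel and R. J. G. Wilms, Statist. Probab. Lett. **20**, 209 (1994).

[15] W. Wei, R. Zhang, B. Niu, B. Guo and Z. Zheng, arXiv:1403.4010.

[16] A. Hajnal, Canad. J. Math. **17**, 720 (1965).

[17] T. Sellke, J. Appl. Probab. **20**, 390 (1983).
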